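# OPTIMAL CONVERGENCE RATES OF NEWTON-LIKE METHODS FOR EQUATIONS WITH AN ABSOLUTE VALUE TERM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the nondifferentiable equation $x-B|x|=b$ can be solved when $B$ is accessible only through products and exact solutions of systems with matrices $I-BD$, where $\|D\|$ is bounded by a fixed constant. The Newton–Potra, secant and semismooth Newton methods are of this kind. Let $B$ be symmetric, with Hilbert–Schmidt norm at most $\lambda<1$. For large dimension $n$ and small error $\varepsilon$, the optimal number of steps is of order $\min\{n,\log(1/\varepsilon)/\log\log(1/\varepsilon)\}$, even for randomized methods with unlimited memory. In $\ell_2$, no such method has R-order above one on all these equations. If $B$ is only required to have operator norm at most $\lambda$, and the matrices $D$ are diagonal, then simple iteration has the best possible dimension-independent error bound.

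2020 *Mathematics Subject Classification*: 65H10, 65J15, 65Y20, 49M15.

*Key words and phrases*: nondifferentiable operator, Newton–Potra method, absolute value equation, optimal rate, randomized lower bound.

## 1. Introduction

We are concerned with the equation

$$H(x)\equiv F(x)+Q(x)=0,\qquad F(x)=x-b,\quad Q(x)=-B|x|, \tag{1.1}$$

in $\mathbb R^n$ or $\ell_2$. The absolute value is taken componentwise, and the linear operator $B$ satisfies $\|B\|\le\lambda<1$. Hence there is a unique solution $x^*$. This is a basic model of an equation with a nondifferentiable part.

The Newton-type method of Zabrejko and Nguen [15] inverts only $F'$. For (1.1) it is the simple iteration

$$x_{t+1}=b+B|x_t|. \tag{1.2}$$

Faster convergence has been sought by adding divided differences of $Q$ to $F'$ [3]. With Potra's three-point formula [11] one obtains the Newton–Potra method

$$\begin{aligned}x_{t+1}&=x_t-A_t^{-1}H(x_t),\\ A_t&=F'(x_t)+Q(x_t;x_{t-1})+Q(x_{t-2};x_t)-Q(x_{t-2};x_{t-1}).\end{aligned} \tag{1.3}$$

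Its order on smooth problems is $1.839\ldots$ Argyros, Shakhno, Shunkin and Yarmola [1] proved linear convergence under weak conditions that admit nondifferentiable $Q$. In our case $Q(x;y)=-BD$ with $D$ diagonal and $\|D\|\le1$. Their Theorem 2.2 applies for $\lambda<1/13$ and gives the factor $4\lambda/(1-9\lambda)$, while (1.2) has the factor $\lambda$.

Superlinear convergence is known locally for semismooth Newton methods and certain secant methods [7, 12]. These results do not say what rate can be guaranteed, or whether a better method could recover an order above one. We answer these questions for the following class.

Fix $M\ge1$. In one *step*, a method chooses a vector $r$ and a linear operator $D$ with $\|D\|\le M$. It receives the exact vectors $u$ and $Bu$, where

$$(I-DB)u=r. \tag{1.4}$$

If $I-DB$ is not invertible, it is told so. The choice $D=0$ gives the product $Br$. The right-hand side $Dr$ gives $(I-BD)^{-1}r=r+Bu$. Thus an iteration of (1.3) consists of two steps with $M=3$.

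A *method* knows $b$, but learns about $B$ only through steps. Its choices and its output $\hat x$ are arbitrary Borel functions of $b$, all previous answers and a random seed. Other computations are free.

Our main result, Theorem 2.1, shows that no method guarantees an error below $(2T)^{-CT}$ after $T$ steps, as long as $T$ is at most a fixed fraction of $n$. This holds even for symmetric $B$ of small Hilbert–Schmidt norm. For such operators Theorem 2.2 gives a matching rate, up to the constant in the exponent, using products alone. Theorem 2.5 shows that, with only an operator norm bound on $B$ and with diagonal $D$, no method improves on (1.2) uniformly in the dimension. Earlier lower bounds are discussed in Remark 2.6.

## 2. Optimal convergence rates

Vector norms are Euclidean. We write $\|B\|$, $\|B\|_F$ and $\|B\|_{(p)}$ for the operator, Hilbert–Schmidt and Schatten $p$-norms. The coordinate vectors are denoted by $e_i$.

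**THEOREM 2.1.** *Let $0<\lambda<1$, $M\ge1$ and $C_0=4\cdot10^6$. There is a constant $C=C(\lambda,M)$ with the following property. For all integers $T\ge1$ and $n\ge C_0T$ there is a probability distribution of equations (1.1) in $\mathbb R^n$, with*

$$B=B^{\mathsf T},\qquad \|B\|_F\le\lambda/\sqrt T,\qquad \|b\|\le1/\sqrt T,$$

*under which every randomized method making $T$ steps with $\|D\|\le M$ satisfies*

$$\mathbb P\big(\|\hat x-x^*\|>(2T)^{-CT}\big)\ge3/4 .$$

*Proof.* We plant a solution whose nonzero components have random positions, random signs and rapidly decreasing sizes. We then show that a step uncovers only a bounded number of them on average.

Padding with zeros, we may assume that $n=C_0T$. Fixing the seed, we may assume that the method is deterministic. Put

$$k=\frac n{200}=20000\,T,\quad \delta=\frac{\lambda}{4Mn},\quad \theta=\delta^5,\quad \sigma=\delta^8,\quad \rho=\delta^{20}.$$

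*Part 1: the distribution.* We need a symmetric matrix $S$ with $\|S\|\le1$ such that, for every unit vector $u$,

$$|u_i|+|(Su)_i|\ge\frac1{20\sqrt n}\quad\text{for more than } n/100 \text{ indices } i. \tag{2.1}$$

This is a standard property of Kashin type. Let $G$ be a symmetric matrix whose entries on and above the diagonal are independent centered Gaussians, of variances $2$ and $1$ respectively. We use two estimates from [4, Theorems II.11 and II.13]. First, $\mathbb P(\|G\|>3\sqrt n)\le2e^{-n/4}$. Second, the least singular value of an $N\times m$ standard Gaussian matrix is below $\sqrt N-\sqrt m-t$ with probability at most $e^{-t^2/2}$.

Take $t=0.39\sqrt n$. There are at most $e^{0.06n}$ index sets $\Omega$ of size $n/100$. So, with positive probability, $S=G/(3\sqrt n)$ has norm at most $1$ and all its blocks $S_{\Omega^c,\Omega}$ have least singular value at least $1/6$. Fix such an $S$. If (2.1) failed, then $\|u_{\Omega^c}\|\le1/20$ and $\|(Su)_{\Omega^c}\|\le1/20$ for some $\Omega$. This would give $\|u_\Omega\|/6\le1/10$, a contradiction.

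Put $B_0=\delta S$. Let $\mathcal C$ be the cube of symmetric matrices whose entries differ from those of $B_0$ by at most $\sigma$. Choose independently:

- $B$, uniformly in $\mathcal C$;
- *labels* $(i_l,s_l)$, $1\le l\le k$, with uniformly random distinct indices $i_l$ and independent uniform signs $s_l$;
- numbers $m_l$, uniformly in $[\rho^l,2\rho^l]$;
- a vector $\xi$, uniformly in the ball $\|\xi\|\le\rho^{k+1}$.

Define

$$x=\sum_{l=1}^k m_ls_le_{i_l},\qquad b=x-B|x|+\xi .$$

Then $\|B\|\le2\delta\le1/(2M)$, $\|B\|_F\le2\delta\sqrt n$ and $\|b\|\le\delta$. In particular, the norm bounds of the theorem hold. Moreover, $\|x^*-x\|\le2\rho^{k+1}$.

*Part 2: the law of the answers.* At any time, let $V$ be the span of the vectors $u$ received so far, and let $P$ be the orthogonal projector onto $V$. Let $\mathcal A$ be the affine space of symmetric matrices that agree with $B$ on $V$. The matrices $BP$ and $PB$ are constant on $\mathcal A$.

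If $r\in(I-DB)V$, the answer to (1.4) is already known. We replace such a step by a product with a vector outside $V$. Every step then increases $\dim V$ by one.

A *record* consists of $b$ and the answers up to some stopping time. The decision to stop must be a Borel function of $b$ and the answers already given. Let $\mathcal U$ be the set of symmetric matrices of norm less than $1/M$. We claim that for each stopping rule there is a measure $\nu$ on records with the following property. For every Borel $f\ge0$ supported in $\mathbb R^n\times\mathcal U$, the image of $f(b,B)\,db\,dB$ under the record map has $\nu$-density

$$\int_{\mathcal A}f(b,B)\,\Delta(B)\,dB,\qquad \Delta(B)=\prod_t|\det(I-BD_t)|. \tag{2.2}$$

Here the product runs over the steps in the record.

To prove this, consider one step on $\mathcal A\cap\mathcal U$. The answer is determined by $z=Bu$, because $u=r+Dz$. The smooth map $B\mapsto z$ takes values in the affine space

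$$\{z:\ P(I-BD)z=PBr\}.$$

This space, and its direction $Z_0=(I-BD)^{-1}V^\perp$, do not depend on $B\in\mathcal A\cap\mathcal U$. The level sets of the map are the new spaces $\mathcal A$, intersected with $\mathcal U$. Its derivative is

$$X\mapsto(I-BD)^{-1}Xu,\qquad X=X^{\mathsf T},\quad XV=0 .$$

Since $u\notin V$, the map $X\mapsto Xu$ is onto $V^\perp$. It is the same at all points of a level set.

In orthonormal bases adapted to $Z_0$ and $V^\perp$, the matrix $I-BD$ is block triangular. One diagonal block is its restriction $Z_0\to V^\perp$. The other is $P(I-BD)|_{Z_0^\perp}$, which is constant on $\mathcal A$. Hence the normal Jacobian of $B\mapsto z$ equals $c(z)/|\det(I-BD)|$ with $c(z)>0$. Applying the coarea formula at each step, and including the factors $1/c(z)$ in $\nu$, we obtain (2.2).

*Part 3: a disclosure procedure.* We now disclose the labels in order while the method runs. This is only a device of the proof, and the method does not see them. When $j$ labels have been disclosed, put

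$$a_l=(s_lI-B_0)e_{i_l},\qquad q(u)=\Big(\theta^2\|u\|^2+\sum_{l\le j}\langle a_l,u\rangle^2\Big)^{1/2}.$$

Thus $q$ is a norm and $\theta\|u\|\le q(u)\le2\|u\|$.

The first label is disclosed at the start. Suppose that the method has chosen $(D,r)$. Let $\tilde B$ be the matrix in $\mathcal A\cap\mathcal C$ nearest to $B_0$ in $\|\cdot\|_F$. (If this set is empty, which never happens for our equations, we stop.) Put

$$Y=(I-DB)V+\mathbb Rr,\qquad \tilde V=(I-D\tilde B)^{-1}Y,\qquad c_l=e_{i_l}-s_lDe_{i_l}.$$

The spaces $Y$ and $\tilde V$ are determined by $b$ and the previous answers. Also $V\subset\tilde V$ and $\dim\tilde V=\dim V+1$. Before answering the step we do two things.

(a) Disclose new labels until one of them, with number $l$, satisfies

$$\operatorname{dist}(c_l,Z_l)\ge\tfrac12,\qquad Z_l=Y+\operatorname{span}(Db,c_1,\dots,c_{l-1}).$$

(b) Disclose further labels, if necessary, until $q(u)\ge3\theta\|u\|$ for all $u\in\tilde V$.

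The procedure ends when all $T$ steps are answered or the labels run out.

After the answer, $V$ is replaced by $(I-DB)^{-1}Y=J\tilde V$, where $J=(I-DB)^{-1}(I-D\tilde B)$. Since $\|B-\tilde B\|\le2n\sigma$, we have $\|J-I\|\le4Mn\sigma\le\delta^7$. Therefore

$$\frac{q(Ju)}{\|Ju\|}\ge(1-3\delta^2)\frac{q(u)}{\|u\|},\qquad u\ne0. \tag{2.3}$$

We claim that, whenever at most $j$ labels have been disclosed,

$$\sum_{l\le j}\langle(s_lI-B)e_{i_l},u\rangle^2\ge\theta^2\|u\|^2\quad(u\in V), \tag{2.4}$$

$$\operatorname{dist}(|x|,V)\ge\rho^j/6 . \tag{2.5}$$

Both are clear when $V=\{0\}$. Otherwise consider the last answered step. By (b) and (2.3), $(\sum_{l\le j}\langle a_l,u\rangle^2)^{1/2}\ge2\theta\|u\|$ on $V$. As $\|B-B_0\|\le n\sigma\le\theta$, we get (2.4).

Next, let $l\le j$ be the label that completed (a) for this step. Since $B|x|=x-b+\xi$, we have

$$(I-DB)|x|=\sum_{h=1}^k m_hc_h+Db-D\xi .$$

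The distance from this vector to $Z_l$ is at least

$$\rho^l/2-3(1+M)\rho^{l+1}-M\rho^{k+1}\ge\rho^l/3 .$$

Now $(I-DB)V=Y\subset Z_l$ and $\|I-DB\|\le2$, so (2.5) follows.

*Part 4: the undisclosed components are almost invisible.* Let $1\le j<k$, and fix the first $j$ labels. Let $\mathcal R_j$ be the record at the moment when label $j+1$ is requested, or the full record if this never happens. With these labels fixed, this is a stopping rule as in Part 2.

Let $y,y'$ be two possible values of the tail $\sum_{l>j}m_ls_le_{i_l}$. We show that the conditional laws of $\mathcal R_j$ are close in total variation:

$$d_{\rm TV}\big(\operatorname{Law}(\mathcal R_j\mid y),\ \operatorname{Law}(\mathcal R_j\mid y')\big)\le\delta^2. \tag{2.6}$$

Write $m=(m_1,\dots,m_j)$ and $x=x(m,y)$. Let $\varphi,\psi,\chi$ be the uniform densities of $B,m,\xi$. By (2.2), the first law has density

$$p_y=\int\!\!\int_{\mathcal A}\psi(m)\,\varphi(B)\,\chi(b-x+B|x|)\,\Delta(B)\,dB\,dm. \tag{2.7}$$

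Fix a record with $p_y>0$. Every pair $(m,B)$ with nonzero integrand gives an equation producing this record, so (2.4) and (2.5) hold for it. We will change $m$ and $B$ slightly so that the same record arises with the tail $y'$.

For $\mu\in\mathbb R^j$ put

$$g(B)=\sum_{l\le j}\mu_l(s_lI-B)e_{i_l}+y'-y-B(|y'|-|y|).$$

The projection $Pg(B)$ does not depend on $B\in\mathcal A$. We have $\|y\|,\|y'\|\le3\rho^{j+1}$. By (2.4) we can therefore choose $\mu$, independently of $(m,B)$, so that

$$g(B)\in V^\perp\ \text{ for all }B\in\mathcal A,\qquad \|\mu\|\le9\rho^{j+1}/\theta .$$

Put $x'=x(m+\mu,y')$ and $d=|x'|-|x|$. All the numbers $m_l+\mu_l$ are positive, so

$$g(B)=x'-x-Bd,\qquad \|\mu\|,\ \|d\|,\ \|x'-x\|\le\delta^{14}\rho^j .$$

The vector $h=(I-P)|x'|$ does not depend on $B$. By (2.5), $\|h\|\ge\rho^j/10$. Writing $g=g(B)$, define

$$B'=B+\frac{gh^{\mathsf T}+hg^{\mathsf T}}{\|h\|^2}-\frac{\langle g,h\rangle\,hh^{\mathsf T}}{\|h\|^4}.$$

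Since $g,h\in V^\perp$, we have $B'\in\mathcal A$ and $(B'-B)|x'|=g$. Hence

$$b-x'+B'|x'|=b-x+B|x|. \tag{2.8}$$

Moreover, $\|B'-B\|_F\le3\|g\|/\|h\|\le\delta^{13}$ for $B\in\mathcal A\cap\mathcal C$.

For fixed $m$, the map $B\mapsto B'$ is affine on $\mathcal A$. Its linear part differs from the identity by at most $3\|d\|/\|h\|\le\delta^{13}$. So it is injective, with Jacobian at least $(1-\delta^{13})^{n^2}$. Since $\|(I-BD_t)^{-1}\|\le2$, we also have

$$\Delta(B')\ge(1-2M\delta^{13})^{nT}\Delta(B).$$

The product of these two factors is at least $1-\delta^{11}$.

Call $(m,B)$ *interior* if each entry of $B$ is at least $\delta^{13}$ away from the ends of its interval, and each $m_l$, $l\le j$, is at least $\delta^{14}\rho^j$ away from the ends of its interval. This fails with probability at most $n^2\delta^5+2k\delta^{14}\le\delta^3$. For interior pairs, $\psi(m+\mu)=\psi(m)$ and $\varphi(B')=\varphi(B)$.

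Let $p_y^\circ$ be the integral (2.7) restricted to interior pairs. By (2.8) and the change of variables $(m,B)\mapsto(m+\mu,B')$,

$$p_{y'}\ge(1-\delta^{11})\,p_y^\circ .$$

Also $p_y\ge p_y^\circ$, and $\int p_y^\circ\,d\nu\ge1-\delta^3$ by (2.2). This proves (2.6).

*Part 5: few labels are disclosed.* Call a label disclosed in (a) *successful* if it completes (a). Before each disclosure in (b), select measurably a unit vector $u\in\tilde V$ with $q(u)<3\theta$. Call the new label, with number $l$, *successful* if $|\langle a_l,u\rangle|\ge\delta^2$.

There are at most $T$ successes in (a). To count those in (b), follow the determinant of the quadratic form $q^2$ on the current space, $V$ or $\tilde V$, in an orthonormal basis. It starts at $1$ and never exceeds $4^T$. It changes as follows.

- Passing from $V$ to $\tilde V$ multiplies it by at least $\theta^2$, by interlacing of eigenvalues.
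- Passing from $\tilde V$ to $J\tilde V$ multiplies it by at least $(1-3\delta^2)^{2T}\ge1/2$, by (2.3) and the minimax principle.
- A disclosure multiplies it by $1+\max_{0\ne v\in\tilde V}\langle a_l,v\rangle^2/q(v)^2$, where $q$ is the norm before the disclosure. For a success in (b), this factor is at least $\delta^4/(9\theta^2)\ge1/\theta$.

The number $R$ of successes in (b) thus satisfies $\theta^{-R}(\theta^2/2)^T\le4^T$. Hence $R\le3T$, and there are at most $4T$ successes in all.

Suppose for a moment that a requested label were uniform among the unused ones, whatever the record.

In (a) we have $\dim Z_l\le T+k\le n/100$. The squared norms of the projections of $e_1,\dots,e_n$ onto $Z_l$ sum to $\dim Z_l$. So all but $n/75$ indices satisfy $\operatorname{dist}(e_i,Z_l)\ge1/2$. For these indices at least one sign succeeds, because $e_i$ is the midpoint of $e_i\pm De_i$.

In (b) we have $\langle(sI-B_0)e_i,u\rangle=su_i-\delta(Su)_i$. By (2.1), at least $n/100-k=n/200$ unused indices succeed with one of the signs.

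In both cases the probability of success would be at least $1/400$.

Whether label $j+1$ is requested, and which of its values are successful, is determined by $\mathcal R_j$ and the first $j$ labels. Hence (2.6) gives, for the true distribution,

$$\mathbb P(\text{label }j+1\text{ is disclosed and successful})\ge\tfrac1{400}\,\mathbb P(\text{it is disclosed})-\delta^2 .$$

Summing over $j$, we find that the expected number of disclosed labels is at most $1+400(4T+k\delta^2)\le2000T=k/10$. By Markov's inequality, with probability at least $9/10$ all $T$ steps are answered without requesting label $k$.

*Part 6: the error.* On this event, $\hat x$ is a function of $\mathcal R_{k-1}$. Suppose that this record were conditionally independent of $(i_k,s_k,m_k)$ given the first $k-1$ labels. Then $|\hat x_{i_k}-s_km_k|\le\rho^k/20$ would have probability at most $1/10$. By (2.6), with probability at least $4/5-\delta^2\ge3/4$ we therefore have

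$$\|\hat x-x^*\|\ge\rho^k/20-2\rho^{k+1}>\rho^k/40 .$$

Since $k=20000T$ and $\rho=(\lambda/(4MC_0T))^{20}$, the theorem follows. ∎

For the matching upper bound we approximate $B$ from secant data and keep the absolute value exact. Let $P_t$ be the orthogonal projector onto $\operatorname{span}(|x_0|,\dots,|x_{t-1}|)$, with $P_0=0$. Define $x_t$ as the unique solution of

$$x_t=b+BP_t|x_t|. \tag{2.9}$$

The operator $BP_t$ is known after $t$ products, so solving (2.9) requires no further steps.

**THEOREM 2.2.** *Let $2\le p<\infty$, $\|B\|\le\lambda<1$ and $\|B\|_{(p)}<\infty$. Then method (2.9) satisfies*

$$\|x_T-x^*\|\le\left(\frac{\|B\|_{(p)}}{(1-\lambda)(T+1)^{1/p}}\right)^{T+1}\|b\|,\qquad T\ge0 .$$

*In $\mathbb R^n$ we have $x_n=x^*$.*

*Proof.* Write $(I-P_t)|x_t|=h_tw_t$ with $h_t\ge0$ and $\|w_t\|=1$. If $h_t=0$, then $x_t$ and all later iterates equal $x^*$. In $\mathbb R^n$ this happens for some $t\le n$. Until it happens, the vectors $w_t$ are orthonormal.

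The residual of $x_t$ is $-h_tBw_t$, both in (1.1) and in the equation defining $x_{t+1}$. Hence

$$\max\{\|x_t-x^*\|,\ \|x_t-x_{t+1}\|\}\le\frac{h_t\|Bw_t\|}{1-\lambda}.$$

Since $P_{t+1}|x_t|=|x_t|$, we also have $h_{t+1}\le\|x_{t+1}-x_t\|$. As $h_0=\|b\|$, we obtain

$$\|x_T-x^*\|\le\|b\|\prod_{t=0}^T\frac{\|Bw_t\|}{1-\lambda}.$$

For $p\ge2$ we have $\sum_t\|Bw_t\|^p\le\|B\|_{(p)}^p$. The arithmetic–geometric mean inequality completes the proof. ∎

**COROLLARY 2.3.** *Fix $0<\lambda<1$, $M\ge1$ and $2\le p<\infty$. Consider all equations (1.1) in $\mathbb R^n$ with $B=B^{\mathsf T}$, $\|B\|_{(p)}\le\lambda$ and $\|b\|\le1$. Let $N(n,\varepsilon)$ be the least number of steps in which some randomized method achieves error at most $\varepsilon$, with probability at least $1/2$, on each of them. Then, for $n\ge C_0$ and $\varepsilon\le\varepsilon_0$,*

$$N(n,\varepsilon)\asymp\min\left\{n,\ \frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right\}.$$

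*The number $\varepsilon_0>0$ and the implied constants depend only on $\lambda,M,p$.*

*Proof.* Theorem 2.2 gives the upper bound. Denote the minimum by $L$, and put $T=\max\{1,\lfloor cL\rfloor\}$. For small $c$ and $\varepsilon_0$ we have $C_0T\le n$ and $(2T)^{-CT}\ge\varepsilon$. Theorem 2.1 gives $N(n,\varepsilon)>T$. ∎

In infinite dimension the obstruction appears on a single equation.

**COROLLARY 2.4.** *Let $0<\lambda<1$ and $M\ge1$. Consider any randomized method in $\ell_2$ with $\|D\|\le M$, and let $\hat x_T$ be its approximation after $T$ steps. There is an equation (1.1), with $B$ self-adjoint, $\|B\|_F\le\lambda$ and $\|b\|\le1$, such that with probability at least $3/4$,*

$$\|\hat x_T-x^*\|>(2T)^{-C'T}\quad\text{for infinitely many }T,$$

*where $C'=C'(\lambda,M)$. In particular, no such method has R-order greater than one on all these equations.*

*Proof.* Apply Theorem 2.1 with $T_i=2^i$, $i\ge1$, and with $\min\{\lambda,1/(2M)\}$ and $2M$ in place of $\lambda$ and $M$. Take the direct sum of independent equations $(B_i,b_i)$. It satisfies the stated bounds because $\sum1/T_i=1$.

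Fix $i$, and condition on the other summands. Their operator $B'$ has norm at most $1/(2M)$. Eliminating their variables from (1.4) gives a step for $B_i$ with the matrix

$$D_{11}+D_{12}B'(I-D_{22}B')^{-1}D_{21},$$

whose norm is at most $2M$. Hence the stated inequality holds at $T=T_i$ with probability at least $3/4$. By the reverse Fatou lemma, it holds for infinitely many $i$ with probability at least $3/4$. Fubini's theorem provides a fixed equation with this property. ∎

The case $p=\infty$ is different. From $x_0=b$, simple iteration gives $\|x_T-x^*\|\le\lambda^{T+1}\|x^*\|$ after $T$ products. We show that this bound is optimal for methods with diagonal $D$.

**THEOREM 2.5.** *Let $\lambda,\eta\in(0,1)$ and $T\ge1$, and let $n\ge n_0(\lambda,\eta,T)$. Consider any randomized method in $\mathbb R^n$ making $T$ steps with diagonal matrices $D$ of arbitrary norm. There is an equation (1.1), with $b\neq0$ and a not necessarily symmetric $B$ with $\|B\|\le\lambda$, such that*

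$$\mathbb P\big(\|\hat x-x^*\|\ge(1-\eta)\lambda^{T+1}\|x^*\|\big)\ge1-\eta .$$

*Proof.* Fix integers $k>T$, $K\ge2$ and a number $\sigma>0$. Split the coordinates into blocks $0,\dots,k$ of size $m=Ks$, padding any remainder with zeros. We let $s\to\infty$ along an arbitrary sequence of methods. The symbol $O_P(1)$ means bounded in probability.

Let $y_0\in\mathbb R^m$ be a fixed unit vector, and put $a_0=|y_0|$. For $j\ge1$, choose independent vectors $y_j$ as follows. In each of $s$ groups of $K$ coordinates, independently, choose one coordinate uniformly and give it the value $\pm s^{-1/2}$ with a random sign. The other coordinates are zero. Put $a_j=|y_j|-\mathbb E|y_j|$. Then

$$\|a_j\|^2=\langle a_j,|y_j|\rangle=1-1/K,\qquad \mathbb E\,a_ja_j^{\mathsf T}\preceq I/m=\mathbb E\,y_jy_j^{\mathsf T}.$$

Let $b$ equal $y_0$ in block $0$ and vanish elsewhere. For $j<k$, let $B$ map block $j$ to block $j+1$ by

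$$B_j=\frac{\lambda}{1+3\sigma}\Big(y_{j+1}a_j^{\mathsf T}+\frac{\sigma}{\sqrt m}G_j\Big),$$

where the $G_j$ are independent standard Gaussian matrices. All other blocks of $B$ vanish. With probability tending to one, all $\|G_j\|\le3\sqrt m$. Then $\|B\|\le\lambda$, and by induction the blocks of $x^*$ satisfy

$$\|x^*_j-\lambda^jy_j\|\le j(6\sigma+1/K). \tag{2.10}$$

For diagonal $D$, system (1.4) is solved by forward substitution. This uses one product with each of $B_0,\dots,B_{k-1}$, in that order. By orthogonalization, we may assume that the product with $B_j$ in step $t$ uses a unit vector $w$ orthogonal to those used earlier with $B_j$. If there is no new component, $w$ is chosen from the earlier vectors by a fixed rule. Up to a known factor, the product equals

$$\beta_{tj}\,y_{j+1}+g,\qquad \beta_{tj}=\sigma^{-1}\sqrt m\,\langle a_j,w\rangle .$$

Here $g$ is standard Gaussian, independent of the past and of all the $y_i$.

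Let $\mathbb P$ be the joint law of the seed, the $y_i$ and these products. Let $\mathbb P'$ be the law obtained by omitting the term $\beta_{tj}y_{j+1}$ whenever $t\le j$. Under $\mathbb P'$, the vector $y_j$ first enters in step $j$, in the product with $B_{j-1}$.

We claim that $\beta_{tj}=O_P(1)$ under $\mathbb P'$ for $t\le j$. For $t<j$, the vector $w$ is independent of $y_j$, so $\mathbb E'\beta_{tj}^2\le\sigma^{-2}$. For $t=j$, it is the normalization of

$$v=r+A(\beta y_j+g),\qquad |\beta|\le\sqrt m/\sigma,$$

where $(r,A,\beta)$ is independent of $(y_j,g)$. Condition on this triple, and put $\tau^2=\|r\|^2+\|A\|_F^2$. If $\tau=0$, the previous argument applies. Otherwise, averaging first over the signs gives

$$\mathbb E'\langle a_j,Ay_j\rangle^2\le\frac1s\sum_i\mathbb E'\langle a_j,Ae_i\rangle^2\le\frac{\|A\|_F^2}{sm}.$$

Hence $\mathbb E'\langle a_j,v\rangle^2\le(1+K\sigma^{-2})\tau^2/m$.

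If $\|A\|_F=1$, Gaussian integration gives $\mathbb E\exp(-\|c+Ag\|^2/(2\gamma^2))\le\gamma$ for every vector $c$ and every $\gamma>0$. By scaling, $\mathbb P'(\|v\|\le\gamma\|A\|_F)\le2\gamma$. Also $\mathbb E'\|v-r\|^2\le(1+\sigma^{-2})\|A\|_F^2$. Thus $\tau/\|v\|=O_P(1)$, and the claim follows.

Next we show that $\mathbb P$ is contiguous to $\mathbb P'$, that is, events whose $\mathbb P'$-probability tends to zero also have $\mathbb P$-probability tending to zero. We use induction over the $kT$ products. If contiguity holds before a modified product, then its coefficient $\beta_{tj}$ is $O_P(1)$ under $\mathbb P$. Under $\mathbb P$, this product multiplies the likelihood ratio $\Lambda=d\mathbb P/d\mathbb P'$ by $\exp(\beta_{tj}\zeta+\beta_{tj}^2/2)$, with $\zeta$ standard normal. So $\Lambda$ remains $O_P(1)$ under $\mathbb P$. Contiguity now follows from $\mathbb P(E)\le\mathbb P(\Lambda>R)+R\,\mathbb P'(E)$.

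Let $z$ and $\hat z$ be the parts of $(\lambda^jy_j)_j$ and $\hat x$ in the blocks $j>T$. Under $\mathbb P'$ they are independent, so $\langle z,\hat z\rangle/\|\hat z\|\to0$ in probability, with the convention $0/0=0$. By contiguity the same holds under $\mathbb P$. Consequently, $\|\hat z-z\|\ge(1-o(1))\|z\|$ with probability tending to one.

Finally, $\|z\|^2/\sum_{j=0}^k\lambda^{2j}\to\lambda^{2T+2}$ as $k\to\infty$. Choose first $k$ large, and then $\sigma$ and $1/K$ small. By (2.10), both $\|B\|\le\lambda$ and the required error bound hold with probability tending to one. Averaging over the equations completes the proof. ∎

**REMARK 2.6.** Lower bounds based on hidden chains of directions go back to Nemirovsky and Yudin [10]. The closest result known to us is due to Jang and Ryu [8]. They prove that simple iteration is optimal among deterministic methods that use derivatives of a general smooth contraction. Randomized lower bounds for linear problems with matrix–vector products are given in [2, 5, 13], and [13] also hides a planted vector in a random matrix. The present results differ in three ways:

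- the nonlinearity is fixed and known, and exact linearized solves are allowed together with randomization;
- Theorem 2.1 holds for a number of steps proportional to the dimension, and gives the optimal order of complexity in Schatten classes;
- Theorem 2.1 holds for symmetric $B$ and dense $D$, so transposed systems give no advantage.

Formula (2.2) is a computation of Kac–Rice type, and contiguity is Le Cam's notion. Theorem 2.2 combines known ideas: projected secant updates [6], approximation of only the smooth part [9], and the mean inequality used for conjugate gradients in [14]. The new contribution lies in the lower bounds.

**REMARK 2.7.** Theorem 2.1 also applies to strongly convex quadratic programming. For symmetric $B$ put

$$A=(I+B)^{-1}(I-B),\qquad c=2(I+B)^{-1}b .$$

Then $z^*=|x^*|+x^*$ satisfies $Az^*-c=|x^*|-x^*$. Hence $z^*$ minimizes $\frac12z^{\mathsf T}Az-c^{\mathsf T}z$ over $z\ge0$.

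Substitute $v=(I+B)u$, so that $Av=(I-B)u$. For any positive semidefinite $W$, the system $(A+W)v=r$ becomes one step with $D=(I+W)^{-1}(I-W)$. A product with $A$, or a solve with a principal submatrix of $A$, is one step with $D=\operatorname{diag}(\pm1)$. Two more steps compute $c$ and recover $x^*$ from $z^*$. Thus every randomized method that accesses $A$ only by these operations needs $\Omega(n)$ of them to find the exact minimizer in the worst case. This is so even when the condition number of $A$ is arbitrarily close to one.

## 3. Numerical example

The following example can be evaluated in closed form. In $\ell_2$ put $y_j=(e_{2j+1}-e_{2j+2})/\sqrt2$ for $j\ge0$, and

$$b=y_0,\qquad B=\sum_{j\ge1}\frac1{20j}\,y_j|y_{j-1}|^{\mathsf T}.$$

Then $\|B\|_F=\pi/(20\sqrt6)<1/13$, so the conditions of [1, Theorem 2.2] hold. The solution is

$$x^*=\sum_{j\ge0}\frac{y_j}{20^j\,j!}.$$

Start (1.3) from $x_{-2}=x_{-1}=x_0=b$. At coinciding arguments $t$, take $\operatorname{sgn}t$ as the divided difference of $|t|$.

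Suppose that the last three iterates vanish on the coordinate pairs with $j>t$. Then so does the diagonal matrix $D$, and $x_{t+1}$ vanishes on the pairs with $j>t+1$. By induction,

$$\|x_t-x^*\|\ge E_t:=\Big(\sum_{j>t}(20^j\,j!)^{-2}\Big)^{1/2}.$$

Method (2.9) produces exactly the partial sums of $x^*$, so its error equals $E_t$. For instance, $E_2\approx2.1\cdot10^{-5}$, $E_4\approx2.6\cdot10^{-9}$ and $E_9\approx2.7\cdot10^{-20}$. The Newton–Potra method is no more accurate here, and its R-order does not exceed one.

A method that guesses the alternating signs solves this particular equation in one step. This is why Theorem 2.1, which covers all methods in the class, uses random signs and positions.

## 4. Conclusions

We studied equation (1.1) with access to $B$ through products and linearized systems with bounded $D$. On Schatten balls of radius less than one, the optimal error after $T$ steps is $T^{-\Theta(T)}$, until $T$ is comparable to the dimension. Divided differences, exact linear solves and randomization can therefore save at most a constant factor, in the worst case, over the secant method (2.9). Under an operator norm bound alone, and for diagonal $D$, simple iteration is optimal uniformly in the dimension.

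We did not determine the best constant in the exponent. The lower bounds do not apply to methods that read the entries of $B$ directly.
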